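\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\longthmtitle}[1]{\mbox{}\textit{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Penalty-Based Safe Stabilization of Fully Actuated Systems:
When a Deadlock-Free Lyapunov Function Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
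\maketitle

\begin{abstract}
This paper determines when the deadlocks of penalty-based safe
stabilizing feedback can be removed by choosing the control Lyapunov
function (CLF). We consider smooth fully actuated systems, connected
safe sets with smooth compact boundary, and smooth CLFs with a
nondegenerate minimum. We prove that some CLF makes the origin attract
almost every safe state, for all small penalty parameters, if and only
if the unsafe set has tunnel number zero. This always holds in the
plane. In dimension three it means that the obstacles are handlebodies,
and in dimension five or more it is a condition on fundamental groups.
If the tunnel number is $t$, every CLF leaves at least $t$ disjoint
traps of positive volume when the parameter is small. For driftless
systems, the same characterization holds for the relaxed quadratic
program that combines a CLF with a control barrier function. Finally,
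for bounded safe sets, one auxiliary controller state always removes
the obstruction.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} common way to reach a target while avoiding unsafe
states is to encode the two requirements in a control Lyapunov function
(CLF) and a control barrier function (CBF), and to reconcile them at
each state by solving a quadratic program (QP). The resulting
controllers are safe, but they may stall against an obstacle. Some
failure is inevitable, since the region of attraction of a Lipschitz
feedback is contractible. What matters is whether the failure set has
measure zero or positive volume, in which case we speak of a deadlock.
It is natural to blame a deadlock on a poorly chosen CLF and to look
for a better one. Here we characterize the environments in which a
better one exists.

\subsubsection*{Literature Review}
The relaxed CLF-CBF QP~\cite{Ames} can create asymptotically stable
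undesired equilibria~\cite{RAT,TD}. Mestres and Cort\'es~\cite{MC}
propose a penalty-based controller and show, under a local condition at
the origin, that for small penalty parameter it attracts the safe part
of any sublevel set of the CLF that is free of incompatible points.
They also identify boundary equilibria that no tuning of the parameter
removes. Changing the CBF does not help either, for a broad class of
CBFs~\cite{CMCD}. Reshaping the CLF is proposed in~\cite{RAT} and
developed for quadratic functions in~\cite{RA}, and~\cite{NS} treats
non-convex obstacles by mapping them to balls. Global descriptions of
the closed-loop dynamics of safety filters are available mainly for
planar linear systems~\cite{MCDC,Kiss}, and~\cite{CMDC} removes stable
equilibria by numerical training. The known topological obstructions
concern attraction of the entire safe set or the existence of a
CBF~\cite{MCconv,KK,dSA}. We are not aware of a necessary and
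sufficient condition on the obstacles for a deadlock-free CLF to exist.

A second line of work concerns navigation functions. These exist on
every compact connected manifold with boundary~\cite{KR}, and can be
built from a convex potential when the obstacles are sufficiently
curved~\cite{FK,PKR}. A navigation function may have saddle points. A
CLF has no critical point besides the origin, even inside the
obstacles, and this difference is the source of the obstruction found
here.

Our tools come from Morse theory on manifolds with
boundary~\cite{Milnor,Braess}. The link between the minima of a height
function and the knotting of a surface appears in~\cite{Morton}. The
closest geometric result is due to Lawson and Michelsohn~\cite{LM}, who
show that a domain built from handles of codimension at least two can
be deformed to have positive mean curvature. We borrow from them the
idea of making such handles thin.

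\subsubsection*{Statement of Contributions}
We consider a connected safe set with smooth compact boundary, of
arbitrary shape, and smooth CLFs with positive definite Hessian at the
origin. We associate with the unsafe set an integer $t$, its tunnel
number. First, we show that every CLF has at least $t$ disjoint
pockets. These are regions that no safe trajectory can leave without
increasing the CLF, whatever the dynamics and the controller
(Theorem~\ref{thm:pockets}). Second, we show that when $t=0$ any CLF of
a fully actuated system can be rid of its pockets by modifying it in an
arbitrarily small neighborhood of the unsafe set
(Theorem~\ref{thm:design}). Third, we combine these results with a
global analysis of the closed loop to obtain our main result
(Theorem~\ref{thm:main}). For a fully actuated system with arbitrary
drift, some CLF makes the controller of~\cite{MC} attract almost every
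safe state for all small penalty parameters if and only if $t=0$. The
same criterion applies to the relaxed QP when there is no drift.
Fourth, for fully actuated systems and bounded safe sets, we show that
one auxiliary state brings $t$ to zero. Examples show that neither the
diffeomorphism type of the safe set nor the homology of the unsafe set
detects the obstruction.

\section{Preliminaries on CLFs, CBFs, and Morse Functions}

We study\footnote{Smooth means $C^\infty$. We write
$L_fV=\nabla V^Tf$ and $L_gV=\nabla V^Tg$, and let
$S^n=\real^n\cup\{\infty\}$. A domain is a compact $n$-dimensional
submanifold with smooth boundary. A function is Morse if its critical
points are nondegenerate, and the index of a critical point is the
number of negative eigenvalues of its Hessian. A null set is a set of
Lebesgue measure zero. In estimates, $c$ and $L$ are positive constants
that do not depend on the small or large parameter at hand.} the system
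\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\real^n,\quad u\in\real^m,
\end{equation}
where $n\ge2$, $f$ and $g$ are smooth, and $f(0)=0$. It is
\emph{fully actuated} if $g(x)$ has rank $n$ for all $x$.

\begin{definition}\longthmtitle{Candidate and CLF}
A \textbf{candidate} is a smooth, proper, positive definite function
$V:\real^n\to\real$ such that $\nabla^2V(0)$ is positive definite and
$\nabla V(x)\ne0$ for $x\ne0$. It is a \textbf{CLF} if for each
$x\neq0$ there is $u$ with $L_fV(x)+L_gV(x)u<0$.
\end{definition}

The last inequality by itself forces $\nabla V(x)\ne0$. For a fully
actuated system, every candidate is a CLF. We write
$\Gamma_\nu=\{x:V(x)\le\nu\}$.

The safe set is $\Cc=\{x:h(x)\ge0\}$. Throughout the paper, $h$ is
smooth, zero is a regular value of $h$, $h(0)>0$, $\Cc$ is connected,
and $\partial\Cc$ is compact and nonempty. Thus either $\Cc$ or its
complement is bounded. Fix a smooth increasing $\alpha:\real\to\real$
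with $\alpha(0)=0$ and $\alpha'(0)>0$. The function $h$ is a CBF if at
each $x\in\Cc$ some $u$ satisfies
\begin{equation}\label{eq:cbf}
L_fh(x)+L_gh(x)u+\alpha(h(x))\ge0 .
\end{equation}
This is automatic under full actuation. A locally Lipschitz feedback
satisfying~\eqref{eq:cbf} makes $\Cc$ forward invariant~\cite{Ames}.

Besides the Morse lemma and the density of Morse functions, we use two
standard facts.
\begin{itemize}
\item \emph{Disc theorem}~\cite[Ch.~8]{Hirsch}. Given two smoothly
embedded closed $n$-balls in the interior of a connected $n$-manifold,
a diffeomorphism with compact support in that interior maps one onto
the other.
\item \emph{Product regions}~\cite[\S3]{Milnor}. Let
$Y\subset\interior Y'$ be domains. Suppose a vector field points
strictly outward on both boundaries, and all its trajectories in
$Y'\setminus\interior Y$ run from $\partial Y$ to $\partial Y'$. Then a
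diffeomorphism supported in any given neighborhood of
$Y'\setminus\interior Y$ maps $Y$ onto $Y'$.
\end{itemize}
In particular, for a candidate $V$ and $\nu>0$, both $\Gamma_\nu$ and
$\{V\ge\nu\}\cup\{\infty\}$ are smoothly embedded closed balls in $S^n$.

\section{Problem Statement}

Given a CLF $V$ and $\epsilon>0$, the penalty controller of~\cite{MC} is
\begin{equation}\label{eq:pen}
u_\epsilon(x)=\arg\min_{u}\ \tfrac12\norm u^2+\tfrac1\epsilon L_gV(x)u
\quad\text{s.t. \eqref{eq:cbf}}.
\end{equation}
With $e=\frac1\epsilon L_gh\,L_gV^T-L_fh-\alpha(h)$, it equals
\begin{equation}\label{eq:formula}
u_\epsilon=-\frac1\epsilon L_gV^T+\frac{\max\{e,0\}}{\norm{L_gh}^2}L_gh^T .
\end{equation}
Under full actuation, $e<0$ at the points of $\Cc$ where $L_gh=0$, and
the last term is zero near them. Hence $u_\epsilon$ is locally
Lipschitz on a neighborhood of $\Cc$. We also consider the relaxed
QP~\cite{Ames},
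\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{u,\delta}\ &\tfrac12\norm u^2+p\delta^2\\
\text{s.t. }&\eqref{eq:cbf},\quad L_fV(x)+L_gV(x)u\le-W(x)+\delta,
\end{aligned}
\end{equation}
where $p>0$ and $W$ is smooth and positive definite.

A safe feedback is \emph{deadlock-free} if it makes the origin
asymptotically stable and the region of attraction contains all of
$\Cc$ except for a null set.

\begin{problem}\label{pb}
For a fully actuated system, determine the safe sets $\Cc$ for which
some CLF makes $u_\epsilon$ deadlock-free for all sufficiently small
$\epsilon$. \hfill$\triangle$
\end{problem}

\section{Lyapunov Functions and the Tunnel Number}\label{sec:geometry}

The results of this section do not involve the dynamics. Let $\Oc$ be
the closure of $\real^n\setminus\Cc$ in $S^n$. It is a domain with
boundary $\partial\Cc$, and contains $\infty$ when $\Cc$ is bounded. We
call its components \emph{obstacles}.

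\begin{definition}\longthmtitle{Tunnel number}
A Morse function $\phi:\Oc\to(-\infty,0]$ is \textbf{adapted} if
$\phi^{-1}(0)=\partial\Cc$ and $\phi$ has no critical point on
$\partial\Cc$. The \textbf{tunnel number} $t(\Oc)$ is the least number
of critical points of index $n-1$ of an adapted function.
\end{definition}

The function $-\phi$ builds $\Oc$ from its boundary, with one
$1$-handle for each such critical point. If there are none, then $\phi$
has no critical point of index $n$ either, since nothing could join it
to the boundary. For $n=3$, $t(\Oc)$ is the classical tunnel number. It
is the least number of arcs that must be drilled out to turn each
obstacle into a handlebody, that is, a thickened graph.

\begin{lemma}\longthmtitle{Unsafe sets with tunnel number zero}\label{lem:zero}
\begin{enumerate}
\item If $n=2$, then $t(\Oc)=0$.
\item If $n=3$, then $t(\Oc)=0$ if and only if every obstacle is a
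handlebody.
\item If $n\ge5$, then $t(\Oc)=0$ if and only if
$\pi_1(\partial\Oc_i)\to\pi_1(\Oc_i)$ is onto for every obstacle
$\Oc_i$. This condition is necessary for all $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $\partial\Oc_i$ is connected. Otherwise, since $\Cc$ is connected,
some loop would cross a closed hypersurface of $S^n$ exactly once. For
$n=2$ the obstacles are therefore discs, which gives (i). Item (ii)
holds because handlebodies are the connected orientable $3$-manifolds
built from $0$- and $1$-handles. Attaching handles of index at least
two adds no generator to the fundamental group, which gives necessity
in (iii). Sufficiency is the case $r=1$ of Wall's theorem~\cite{Wall}:
if $X$ is a compact connected $n$-manifold, $(X,\partial X)$ is
$r$-connected, and $r\le n-4$, then $X$ can be built from $\partial X$
without handles of index at most $r$.
\end{proof}

We now describe how a candidate meets the safe set.

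\begin{definition}\longthmtitle{Collinear points and pockets}
Let $V$ be a candidate. A point $z\in\partial\Cc$ is \textbf{collinear}
if $\nabla V(z)=\lambda\nabla h(z)$ with $\lambda>0$. It is a
\textbf{sink} if the Hessian of $V|_{\partial\Cc}$ at $z$ is positive
definite, and a \textbf{saddle} if this Hessian has a negative
eigenvalue. We call $V$ \textbf{regular} if the Hessian is nonsingular
at all collinear points. A \textbf{pocket} is a component of
$\Gamma_\nu\cap\Cc$ that does not contain the origin, where $\nu>0$ is
a regular value of $V|_{\partial\Cc}$.
\end{definition}

The collinear points form a compact set $\Zc$. They are incompatible
points in the sense of~\cite{MC}, since there~\eqref{eq:cbf} forces
$\dot V\ge0$. The Hessian in the definition is the restriction of
$\nabla^2V-\lambda\nabla^2h$ to the tangent space. Any candidate can be
made regular by a $C^2$-small change near $\partial\Cc$.

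At every $x\in\Cc\setminus(\Zc\cup\{0\})$ there is a vector $\xi$ with
\begin{equation}\label{eq:descent}
\nabla V(x)^T\xi<0,\qquad \nabla h(x)^T\xi+\alpha(h(x))>0 .
\end{equation}
In the interior, take a small positive multiple of $-\nabla V$. On the
boundary, take $\nabla h/\norm{\nabla h}-\nabla V/\norm{\nabla V}$. For
a regular value $\nu$, the set $\Gamma_\nu\cap\Cc$ is a compact
manifold with corners. Hence each pocket has positive volume and,
by~\eqref{eq:descent}, contains a local minimizer of $V$ on $\Cc$.

\subsection{Tunnels Force Pockets}

We start with regular candidates.

\begin{proposition}\longthmtitle{Number of sinks}\label{prop:sinks}
Every regular candidate has at least $t(\Oc)$ sinks.
\end{proposition}
\begin{proof}
Let $d$ be a smooth function on $\Oc\cap\real^n$ that equals $-h$ near
$\partial\Cc$, is positive off $\partial\Cc$, and is constant outside a
bounded set. For $\mu>0$, set $\phi=-d\,e^{V/\mu}$. Its critical points
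satisfy $d\,\nabla V+\mu\nabla d=0$. Since $\nabla V\ne0$ on
$\Oc\cap\real^n$, they have $d=O(\mu)$. For small $\mu$ they thus lie
in a collar of $\partial\Cc$, with coordinates $y\in\partial\Cc$ and
$s=h$, where they are the solutions of
\begin{equation}\label{eq:crit}
\partial_yV=0,\qquad s\,\partial_sV+\mu=0,\qquad s<0 .
\end{equation}
Here $\partial_sV>0$, so these solutions accumulate only at collinear
points as $\mu\to0$. At a collinear point, the Jacobian of
$(\partial_yV,s\,\partial_sV)$ is block triangular, with invertible
diagonal blocks $\partial_y^2V$ and $\lambda$. By the implicit function
theorem, exactly one solution lies near each collinear point, and it
has $s=-\mu/\lambda+O(\mu^2)$.

In the collar, $\phi$ is an increasing function of $-V-\mu\log(-s)$.
The Hessian of the latter is $-\nabla^2V$ plus the entry $\mu/s^2$ in
the $s$ direction, and $\mu/s^2\to\infty$. Hence the critical point is
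nondegenerate, and its index is that of $-\partial_y^2V$ at the
collinear point. This index is $n-1$ exactly for sinks.

If $\Cc$ is unbounded, $\phi$ is adapted. If $\Cc$ is bounded, $\phi$
is a decreasing function of $V$ on $\{V\ge\nu\}$ for large $\nu$. We
then replace it inside the ball $\{V\ge\nu\}\cup\{\infty\}$ by a
function whose only critical point is a nondegenerate minimum. In both
cases we obtain an adapted function with one critical point of index
$n-1$ per sink.
\end{proof}

To rule out an escape through degenerate candidates we need one more
step, because perturbing such a candidate may create many shallow
sinks. The next proof drains them through narrow channels.

\begin{proposition}\longthmtitle{Removal of shallow sinks}\label{prop:shallow}
If a candidate $V$ has no $r+1$ pairwise disjoint pockets, then there
is a regular candidate with at most $r$ sinks.
\end{proposition}
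\begin{proof}
\textbf{Step 1: Floors.} Call \emph{floor} a component of
$\Gamma_\nu\cap\Cc$, for any $\nu>0$, on which $V\equiv\nu$.
By~\eqref{eq:descent}, floors lie in $\Zc$. Given a floor at level
$\nu$, let $\nu'$ decrease to $\nu$ through regular values of
$v=V|_{\partial\Cc}$, using Sard's theorem. The components of
$\Gamma_{\nu'}\cap\Cc$ containing the floor are nested, compact and
connected. Their intersection is therefore connected, and equals the
floor. Since distinct floors are disjoint compact sets, any finitely
many of them lie in pairwise disjoint pockets. Hence there are at most
$r$ floors. Pick a point $z_i$ in each.

\textbf{Step 2: Admissible changes.} Use collar coordinates $(y,s)$ as
above. Choose a compact neighborhood $K$ of $\Zc$ in $\partial\Cc$ and
$s_0>0$ such that $\partial_sV>0$ on $K\times[-s_0,s_0]$. The critical
points of $v$ in $K$ are then the points of $\Zc$. Let $\zeta$ be a
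cutoff supported in $(-s_0,s_0)$ and equal to one near zero. There is
$\kappa>0$ with the following property. If $\tilde v-v$ is smooth,
supported in $\interior K$, and bounded by $4\kappa$, then
\[
\tilde V=V+\zeta(s)\,(\tilde v-v)(y)
\]
still has $\partial_s\tilde V>0$ on $K\times[-s_0,s_0]$. Such a
$\tilde V$ is a candidate, and its collinear points are critical points
of $\tilde v$ in $\interior K$.

\textbf{Step 3: Outlets.} For $z\in\Zc$, let $U_z$ be the component of
$\{y\in\interior K:|v(y)-v(z)|<\kappa\}$ that contains $z$. If $z$ lies
in the $i$th floor, then $z_i\in U_z$. If $z$ lies in no floor, we
claim that $U_z$ contains a point $q$ with $v(q)<v(z)$.

Suppose not. Then $S=\{y\in U_z:v(y)=v(z)\}$ consists of local
minimizers of $v$, so $S\subset\Zc\subset\interior K$. This implies
that $S$ is closed. Since $\partial_sV>0$, the set $S$ is the
intersection of $\Gamma_{v(z)}$ with $U_z\times[0,s_0)$, so it is also
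open in $\Gamma_{v(z)}\cap\Cc$. The component of $z$ is then contained
in $S$ and is a floor, a contradiction.

\textbf{Step 4: Wells and channels.} On disjoint closed coordinate
balls $T_i\subset U_{z_i}$ centered at $z_i$, define the wells
$\ell_i(y)=v(z_i)-2\kappa+L\norm y^2$. Take $L$ large enough that
$\ell_i>v$ on $\partial T_i$.

Let $z$ be any other point of $\Zc$. By Step 3, there are a point
$q\in U_z\setminus\{z\}$ and a function $\ell$, equal to $v$ or to a
well centered at $q$, with $\ell(q)<v(z)$. Fix $\beta_1$ with
\[
\max\{\ell(q),v(z)-\kappa\}<\beta_1<v(z).
\]
Join $z$ to $q$ by an embedded arc in $U_z$. Take a closed tube
$T_z\subset U_z$ around it, with coordinates $\theta\in[-\rho,1]$ and
$\norm{y'}\le\rho$, such that $z=(0,0)$ and $q=(1,0)$. Choose $\rho$
small enough that $\ell$ is defined and less than $\beta_1$ on the face
$\theta=1$. Define the channel $\ell_z=\beta(\theta)+L\norm{y'}^2$, where
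\[
\beta'<0,\ \ \beta(-\rho)>v(z)+\kappa,\ \ \beta(0)<v(z),\ \ \beta(1)=\beta_1 ,
\]
and $L\rho^2>2\kappa$. Then $\ell_z$ has no critical point,
$\ell_z(z)<v(z)$, and $\ell_z>v-2\kappa$. At each point of
$\partial T_z$, either $\ell_z>v$ or $\ell_z>\ell$.

By compactness, we can retain the wells and finitely many channels so
that, at each point of $\Zc$, one of them is less than $v$. Denote
these functions, together with $v$ itself, by $\ell^j$. Let $v_*(y)$ be
the minimum of those defined at $y$, and call $\ell^j$ \emph{active}
where it equals $v_*$. No function is active on the boundary of its
domain of definition. Hence $v_*$ is continuous, and
$v-3\kappa\le v_*\le v$. At $z_i$, only the well $\ell_i$ is active. At
every other point of $K$, all active functions have nonzero gradient.

\textbf{Step 5: Smoothing.} Let $\chi_j$ be a cutoff supported in the
interior of the domain of $\ell^j$ and equal to one near the set where
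$\ell^j$ is active. For $v$, take the constant cutoff one. Set
\[
E=\sum_j\chi_je^{-k\ell^j},\qquad \tilde v=-\frac1k\log E .
\]
As $k\to\infty$, $\tilde v\to v_*$ uniformly, so Step 2 applies for
large $k$. On a small ball around $z_i$, $\tilde v\to\ell_i$ in $C^2$,
so $\tilde v$ has positive definite Hessian there.

Let $\Delta$ be the Laplacian of $\partial\Cc$, and let $y\in K$ be
different from the $z_i$. Near $y$ and for large $k$, a function active
at $y$ contributes
\[
k\big(k\norm{\nabla\ell^j}^2-\Delta\ell^j\big)e^{-k\ell^j}\ge ck^2e^{-k\ell^j}
\]
to $\Delta E$, and the other contributions are exponentially smaller.
By compactness, for large $k$ we have $\Delta E>0$ on $K$ outside the
small balls. At a critical point of $\tilde v$ we have
$\Delta E=-kE\,\Delta\tilde v$. Thus every point of $K$ outside the
balls has $\nabla\tilde v\neq0$ or $\Delta\tilde v<0$. These properties
persist under a $C^2$-small change that makes $\tilde V$ regular. The
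resulting candidate has at most one sink in each ball and none
elsewhere.
\end{proof}

\begin{theorem}\longthmtitle{Unavoidable pockets}\label{thm:pockets}
Every candidate $V$ has at least $t(\Oc)$ pairwise disjoint pockets. A
continuous path in $\Cc$ that starts in a pocket, and along which $V$
does not increase, stays in that pocket.
\end{theorem}
\begin{proof}
If the first claim failed, Proposition~\ref{prop:shallow} would give a
regular candidate with fewer than $t(\Oc)$ sinks, contradicting
Proposition~\ref{prop:sinks}. A path as in the second claim stays in
$\Gamma_\nu\cap\Cc$, and hence in one of its components.
\end{proof}

\begin{remark}\longthmtitle{Scope of the obstruction}
Theorem~\ref{thm:pockets} applies to underactuated systems, and to
discontinuous, time-varying or predictive controllers, provided they
are safe and do not let the CLF increase. It also covers CLFs that are
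defined and proper only on an open set containing $\Cc$, as allowed
in~\cite{MC}. Indeed, some sublevel set of such a function is a ball
with $\partial\Cc$ in its interior, and by the disc theorem the function
extends from this ball to a candidate with the same pockets. \demo
\end{remark}

\subsection{Design of a Lyapunov Function without Sinks}

Here we prove the converse, by assembling the unsafe set one thin handle
at a time.

\begin{theorem}\longthmtitle{Reshaping near the unsafe set}\label{thm:design}
Assume $t(\Oc)=0$. Let $V_0$ be a candidate and $\Nc$ an open
neighborhood of $\Oc$. Then there is a regular candidate without sinks
that equals $V_0$ outside a compact subset of $\Nc\cap\real^n$.
\end{theorem}
\begin{proof}
We may assume $0\notin\Nc$. All perturbations and diffeomorphisms
applied to candidates below have compact support in $\Nc\cap\real^n$.
For a domain $Y\subset\Oc$ with $\partial Y\subset\real^n$, define
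collinear points and saddles as before, with the outward normal of $Y$
in place of $\nabla h$. Say that $Y$ \emph{drains} if there is a
candidate, equal to $V_0$ outside a compact subset of
$\Nc\cap\real^n$, whose collinear points on $\partial Y$ are all
saddles. This property of the candidate persists under $C^2$-small
perturbations. If $Y$ drains through $V$ and $\Psi$ is a
diffeomorphism, then $\Psi(Y)$ drains through $V\circ\Psi^{-1}$. It
suffices to show that $\Oc$ drains.

Let $\phi$ be adapted, with distinct critical values and all indices at
most $n-2$. Write $Y_l=\{\phi\le l\}$, so that $Y_0=\Oc$. If $\Cc$ is
unbounded, we start from the empty set, which drains. If $\Cc$ is
bounded, we lower $\phi$ near one of its local minima in the obstacle
containing $\infty$, so that this becomes the global minimum. For $l$
slightly above the minimum value, $Y_l$ is a ball in that obstacle. By
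the disc theorem we may assume $Y_l=\{V_0\ge\nu\}\cup\{\infty\}$ with
$\nu$ large. This domain drains, since $V_0$ has no collinear point on
its boundary.

As $l$ increases through regular values, $Y_l$ changes by product
regions and continues to drain. It remains to cross a critical value
$l$, say of index $j\le n-2$. By the Morse lemma, for small $\eta>0$
there is a chart with coordinates $(a,b)\in\real^j\times\real^{n-j}$,
$\norm a,\norm b\le2$, in which
\[
\phi=l+\eta(\norm b^2-\norm a^2).
\]
We take $\eta$ so that $l+\eta<0$ and $[l-\eta,l+\eta]$ contains no
other critical value. In the chart, $Y_{l-\eta}$ is given by
$1+\norm b^2\le\norm a^2$. Let it drain through $V$. After a small
perturbation, $V$ has finitely many collinear points on
$\partial Y_{l-\eta}$. After composing $V$ with a diffeomorphism that
preserves $Y_{l-\eta}$, none of them lies on the sphere
$\Sigma=\{\norm a=1,\ b=0\}$, which has positive codimension in
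$\partial Y_{l-\eta}$.

Fix a smooth function $\omega$ with $\omega(0)=2$, $\omega'<0$ on
$[0,1)$, and $\omega=0$ on $[1,\infty)$. For $0<\tau<1$, define
\[
\sigma(r)=1+r-\omega(r/\tau^2),\qquad H=\sigma(\norm b^2)-\norm a^2,
\]
and let $Y^\tau=Y_{l-\eta}\cup\{H\le0\}$. The added points have
$\norm b<\tau$ and $\norm a<2$. We have $\sigma'\ge1$ and
$\nabla H=2(-a,\sigma'b)$. This gradient vanishes only at the center,
where $H=-1$. Thus $Y^\tau$ is a domain in $\interior Y_{l+\eta}$ with
the critical point in its interior.

Take a gradient-like vector field for $\phi$ that equals $(-a,b)$ in
the chart. It points strictly outward on $\partial Y^\tau$ and on
$\partial Y_{l+\eta}$, and it strictly increases $\phi$ on the compact
region between them. This is therefore a product region, and it is
enough to prove that $Y^\tau$ drains through $V$ for small $\tau$.

Suppose instead that, along a sequence $\tau\to0$, $\partial Y^\tau$
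has a collinear point that is not a saddle. Outside the part of the
chart where $\norm b<\tau$, the hypersurface $\partial Y^\tau$ agrees
with $\partial Y_{l-\eta}$ to second order. Hence this point $(a,b)$
has $\norm b<\tau$ and $H=0$, and satisfies $\nabla V=\lambda\nabla H$
with $\lambda>0$. On the chart, let $\norm{\nabla V}\ge c$ and
$\norm{\nabla^2V}\le L$.

Since $n-j\ge2$, there is a unit vector $b^\perp\in\real^{n-j}$
orthogonal to $b$. The vector $(0,b^\perp)$ is tangent to
$\partial Y^\tau$, and the second derivative of $H$ along it is
$2\sigma'$. As the point is not a saddle, $2\lambda\sigma'\le L$.
Consequently,
\[
c\le2\lambda(\norm a+\sigma'\norm b)\le L\,(2/\sigma'+\tau),
\]
so $\sigma'=1-\tau^{-2}\omega'(\norm b^2/\tau^2)$ stays bounded. This
forces $\norm b/\tau\to1$, hence $\sigma(\norm b^2)\to1$ and
$\norm a\to1$. For $j=0$ this is already impossible. For $j>0$, a
subsequence converges to a point $(a_*,0)\in\Sigma$, and
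$\nabla H\to2(-a_*,0)$, which is an outward normal of $Y_{l-\eta}$.
Thus $(a_*,0)$ is a collinear point on $\Sigma$, a contradiction.
\end{proof}

\section{Analysis of the Closed-Loop System}

Throughout this section, \eqref{eq:sys} is fully actuated.

\subsection{Undesired Equilibria and Convergence}

We first show that both controllers decrease $V$ away from the
collinear points.

\begin{lemma}\longthmtitle{Decrease of the CLF}\label{lem:decrease}
Let $V$ be a CLF and let $K\subset\Cc\setminus\Zc$ be compact.
\begin{enumerate}
\item There is $c>0$ such that $\dot V\le-c\norm x^2$ on $K$
under~\eqref{eq:pen}, for all small $\epsilon$.
\item If $0\notin K$, then $\dot V<0$ on $K$ under~\eqref{eq:qp}, for
all large $p$.
\item If $f=0$, then $\dot V\le0$ on $\Cc$ under both controllers, for
all $\epsilon$ and $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ satisfy~\eqref{eq:cbf} at $x$, and put $D=L_fV+L_gVu$.
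Comparing costs in~\eqref{eq:pen} gives
\[
\dot V\le D+\tfrac\epsilon2\norm u^2 .
\]
Comparing with the feasible pair $(u,\max\{D+W,0\})$ in~\eqref{eq:qp}
gives, for that controller,
\[
\dot V\le\max\{D,-W\}+\norm u/\sqrt{2p}.
\]
If $f=0$, the choice $u=0$ proves (iii). By~\eqref{eq:descent} and full
actuation, near each nonzero point of $K$ a constant $u$
satisfies~\eqref{eq:cbf} and has $D\le-c$. Near the origin, take the
least-norm $u$ with $f+gu=-\nabla V$. It satisfies~\eqref{eq:cbf},
$\norm u\le L\norm x$ and $D\le-c\norm x^2$. A finite cover of $K$
yields (i) and (ii).
\end{proof}

In the presence of drift, $V$ may increase near $\Zc$. A small
correction of $V$ nevertheless rules out all recurrence other than
equilibria.

\begin{proposition}\longthmtitle{Dynamics under a regular CLF}\label{prop:dyn}
Let $V$ be a regular CLF and $\nu>\max_{\partial\Cc}V$. For all small
$\epsilon$, the following holds under $u_\epsilon$. The origin is
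exponentially stable, and near each $z\in\Zc$ there is a hyperbolic
equilibrium $z_\epsilon\in\partial\Cc$. Every trajectory starting in
$\Gamma_\nu\cap\Cc$ stays there and converges to one of these
equilibria. If $z$ is a sink, $z_\epsilon$ is asymptotically stable.
Otherwise, $z_\epsilon$ attracts only a null subset of $\Cc$.
\end{proposition}
\begin{proof}
Exponential stability and invariance follow from
Lemma~\ref{lem:decrease}(i). The set $\Zc$ is finite. Fix $z\in\Zc$. By
the Morse lemma with a parameter, there is a small compact chart
$(y,s)$ centered at $z$, with $s=h$, in which
\[
V=\beta(s)+\tfrac12y^TJy,\qquad\beta'>0,\quad J=\operatorname{diag}(\pm1).
\]
Let $G=gg^T$. Since $\nabla h^TG\nabla V>0$ at $z$, we may assume that
$e>0$ on the chart for all small $\epsilon$. By~\eqref{eq:formula}, the
closed-loop field there is a smooth field independent of $\epsilon$,
minus
\[
\frac1\epsilon\Big(G\nabla V-\frac{\nabla h^TG\nabla V}{\nabla h^TG\nabla h}\,G\nabla h\Big).
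\]
The expression in parentheses is the gradient of $V$ along the level
sets of $h$ in the metric $G^{-1}$. The closed loop thus reads
\begin{equation}\label{eq:normal}
\dot y=-\tfrac1\epsilon A(y,s)\big(Jy-\epsilon q(y,s)\big),\qquad\dot s=-\alpha(s),
\end{equation}
with $A$ and $q$ smooth and $A$ symmetric positive definite. The
implicit function theorem gives $y_\epsilon=O(\epsilon)$ with
$Jy_\epsilon=\epsilon q(y_\epsilon,0)$. Set $z_\epsilon=(y_\epsilon,0)$.

The Jacobian at $z_\epsilon$ is block triangular, with blocks
$-\alpha'(0)$ and $-\frac1\epsilon(A(0,0)J+O(\epsilon))$. The matrix
$AJ$ is similar to $A^{1/2}JA^{1/2}$, which has the inertia of $J$.
Hence $z_\epsilon$ is hyperbolic, and it is stable exactly when $z$ is
a sink. Otherwise its local stable manifold is null. The set of points
it attracts is a countable union of preimages of this manifold under
the flow, which is locally bi-Lipschitz, so this set is null too.

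To prove convergence, let $\chi$ be a cutoff supported in the chart and
equal to one on an open neighborhood $U$ of $z$. Set
$V_\epsilon=V-\chi\,y_\epsilon^TJy$ and $\tilde y=y-y_\epsilon$.
By~\eqref{eq:normal},
$\dot y=-\frac1\epsilon AJ\tilde y+O(\norm{\tilde y}+s)$. On
$U\cap\Cc$ we obtain
\[
\dot V_\epsilon\le-cs-\frac c\epsilon\norm{\tilde y}^2+L\norm{\tilde y}(\norm{\tilde y}+s),
\]
which for small $\epsilon$ is negative except at $z_\epsilon$. On the
rest of the safe part of the chart, $V_\epsilon-V$ has gradient
$O(\epsilon)$ and the velocity is $O(\norm y/\epsilon+1)$. Therefore
\[
\dot V_\epsilon\le-cs-\frac c\epsilon\norm y^2+L(\norm y+\epsilon)
\le-cs-\frac c{2\epsilon}\norm y^2+O(\epsilon).
\]
This is negative for small $\epsilon$, because $s+\norm y^2$ is bounded
away from zero there.

We make this correction in disjoint charts around all points of $\Zc$.
Outside the charts $V_\epsilon=V$, and Lemma~\ref{lem:decrease}(i)
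applies. Thus $\dot V_\epsilon<0$ on $\Gamma_\nu\cap\Cc$ except at
finitely many equilibria, and LaSalle's principle completes the proof.
\end{proof}

\subsection{Tunnel Number and Region of Attraction}

We can now solve Problem~\ref{pb}.

\begin{theorem}\longthmtitle{Existence of a deadlock-free CLF}\label{thm:main}
Let~\eqref{eq:sys} be fully actuated, and let $\Cc$ be connected, with
smooth compact boundary and the origin in its interior. The following
are equivalent:
\begin{enumerate}
\item $t(\Oc)=0$;
\item for some CLF, $u_\epsilon$ is deadlock-free for all sufficiently
small $\epsilon$;
\item for some CLF, $u_\epsilon$ is deadlock-free along a sequence
$\epsilon\to0$.
\end{enumerate}
Moreover, for every CLF there are $t(\Oc)$ pairwise disjoint compact
subsets of $\Cc\setminus\{0\}$, each of positive volume, that are
forward invariant under~\eqref{eq:pen} for all small $\epsilon$ and
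under~\eqref{eq:qp} for all large $p$. If $f=0$, they are invariant for
all $\epsilon$ and $p$. For every regular CLF and all small $\epsilon$,
$u_\epsilon$ creates at least $t(\Oc)$ asymptotically stable undesired
equilibria.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:pockets} provides $t(\Oc)$ disjoint pockets. If $\nu$
is the level of one of them, the compact set $\{V=\nu\}\cap\Cc$ contains
no collinear point. By Lemma~\ref{lem:decrease}, $\Gamma_\nu\cap\Cc$ is
forward invariant for the stated parameters, and hence so is each of
its components. This proves the claims on invariant sets, and shows
that (iii) implies (i). The claim on equilibria follows from
Propositions~\ref{prop:sinks} and~\ref{prop:dyn}. Clearly (ii) implies
(iii).

Assume (i). Take a regular CLF $V$ without sinks from
Theorem~\ref{thm:design}, and let $\nu>\max_{\partial\Cc}V$. If $\Cc$
is bounded, then $\Cc\subset\Gamma_\nu$, and
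Proposition~\ref{prop:dyn} gives (ii).

If $\Cc$ is unbounded, Lemma~\ref{lem:decrease}(i) gives, for each
integer $j\ge0$, a number $\epsilon_j>0$ such that $\dot V<0$ on
$\{\nu+j\le V\le\nu+j+1\}$ whenever $\epsilon<\epsilon_j$. Choose a
smooth $\psi$ with $\psi(r)=r$ for $r\le\nu$, $\psi'\ge1$, and
$\psi'\ge1/\epsilon_j$ on $[\nu+j,\nu+j+1]$ for $j\ge1$. At each $x$,
the controller built from the CLF $\psi\circ V$ with parameter
$\epsilon$ coincides with the one built from $V$ with parameter
$\epsilon/\psi'(V(x))$. For $\epsilon<\min\{1,\epsilon_0\}$, it
therefore drives every point of $\Cc$ into $\Gamma_\nu$.
Proposition~\ref{prop:dyn}, applied to $\psi\circ V$, gives (ii).
\end{proof}

The criterion depends on none of $f$, $g$, $\alpha$, or the function
$h$ that describes $\Cc$. By Lemma~\ref{lem:zero}, it is met by every
planar safe set considered here. In dimension four the theorem holds as
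stated, but we do not claim that the test on fundamental groups is
sufficient.

\begin{corollary}\longthmtitle{Relaxed QP without drift}\label{cor:qp}
In the setting of Theorem~\ref{thm:main}, let $f=0$ and fix $p$ and
$W$. Some CLF makes~\eqref{eq:qp} deadlock-free if and only if
$t(\Oc)=0$.
\end{corollary}
\begin{proof}
Necessity is part of Theorem~\ref{thm:main}. For sufficiency, take a
regular CLF without sinks. The cost in~\eqref{eq:qp} is strongly
convex, and the active constraints have linearly independent gradients
in $(u,\delta)$. The controller is therefore locally Lipschitz near
$\Cc$~\cite{Robinson}.

By Lemma~\ref{lem:decrease}(iii), $\dot V\le0$. If $\dot V=0$, then
$\delta\ge W$, so the optimizer is $(0,W)$. This is impossible outside
$\Zc\cup\{0\}$, where a small input in the direction given
by~\eqref{eq:descent} lowers the cost. Hence the origin is
asymptotically stable, and every trajectory in $\Cc$ converges to a
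point of $\Zc\cup\{0\}$.

At $z\in\Zc$ the optimizer is $(0,W)$, with positive multipliers $2pW$
and $2pW\lambda$. Near $z$ both constraints thus remain active and the
controller is smooth. In the coordinates of~\eqref{eq:normal}, we have
$\dot s=-\alpha(s)$, and $\dot y=-2p\delta AJy$ on $s=0$. Since $z$ is
a saddle, it attracts a null set, as in Proposition~\ref{prop:dyn}.
\end{proof}

\subsection{Removing the Obstruction with One Auxiliary State}

When $t(\Oc)>0$, it suffices to give the controller one scalar state.
Append $\dot w=u_0$ to~\eqref{eq:sys}, with $u_0$ a new input, and let
$\hat\Cc=\{(x,w):h(x)-w^2\ge0\}$. Forward invariance of $\hat\Cc$ keeps
$x$ in $\Cc$.

\begin{theorem}\longthmtitle{One auxiliary state suffices}\label{thm:aux}
In the setting of Theorem~\ref{thm:main}, let $\Cc$ be bounded. Then
the extended system has a CLF for which the penalty controller with CBF
$h(x)-w^2$ is deadlock-free on $\hat\Cc$ for all small $\epsilon$.
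\end{theorem}
\begin{proof}
The extended system and $\hat\Cc$ satisfy the standing assumptions. By
Theorems~\ref{thm:pockets} and~\ref{thm:main}, it suffices to find a
candidate whose only local minimizer on $\hat\Cc$ is the origin.

By~\cite{KR}, there is a Morse function $N:\Cc\to[0,1]$ such that
$\partial\Cc=N^{-1}(1)$ is a regular level, $N(0)=0$, and the origin is
the only local minimizer. Extend $N$ smoothly to $\real^n$ and, for
$\eta>0$, set
\[
\hat V(x,w)=(\eta w+N(x))^2+\eta\norm x^2 .
\]
This is a positive definite quadratic form composed with a
diffeomorphism that fixes the origin, so it is a candidate. For
$x\in\Cc$, its minimum over $w^2\le h(x)$ is
\[
M(x)=\max\big\{N(x)-\eta\sqrt{h(x)},\,0\big\}^2+\eta\norm x^2 .
\]
The function $\hat V$ is strictly convex in $w$, and the minimizing $w$
depends continuously on $x$. It is thus enough to show that, for small
$\eta$, the origin is the only local minimizer of $M$ on $\Cc$.

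On a fixed small ball around the origin, $N-\eta\sqrt h$ is convex for
small $\eta$. Hence $M$ is strictly convex there, with its minimum at
the origin. On a fixed thin collar of $\partial\Cc$ we have $N\ge1/2$
and $\nabla N^T\nabla h\le-c$, so $M$ strictly decreases along
$\nabla h$ for small $\eta$. On the remaining compact set, $M\to N^2$
in $C^2$ as $\eta\to0$. At each of its points, $N^2$ has either a
nonzero gradient or a Hessian with a negative eigenvalue, and for small
$\eta$ the same is true of $M$.
\end{proof}

\section{Examples}

We illustrate the results for fully actuated systems in $\real^3$.

\emph{Cups, frames and ropes.} Suppose the obstacles are finitely many
disjoint smooth thickened graphs. This includes a cup or an open bottle
of any depth, which is diffeomorphic to a ball. It also includes wire
frames and closed ropes, however knotted or linked. Then $t(\Oc)=0$,
and Theorem~\ref{thm:main} provides a deadlock-free CLF with no
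convexity or curvature assumption.

\emph{A knotted pipe.} Now let the safe set be a tubular neighborhood
of a smooth closed curve through the origin. If the curve is unknotted,
$\Oc$ is a solid torus and a deadlock-free CLF exists. If the curve is
a trefoil, $\pi_1(\Oc)$ is non-abelian while $\pi_1(\partial\Oc)$ is
abelian. Then $t(\Oc)\ge1$ by Lemma~\ref{lem:zero}. For $\dot x=u$,
both controllers therefore have a deadlock for every CLF, every CBF of
the class considered, and all $\epsilon$ and $p$. The two safe sets are
diffeomorphic, and the two unsafe sets have the same homology by
Alexander duality. The conclusion also holds for a bounded obstacle
obtained by boring a trefoil-knotted hole through a ball, since this
obstacle is diffeomorphic to the same $\Oc$.

\emph{Any number of traps.} Let the curve be the connected sum of $r$
trefoils. A sum of $r$ nontrivial knots has tunnel number at least
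$r$~\cite{SS}, so every CLF has at least $r$ disjoint pockets. This
bound is attained. The knot has a presentation with $r+1$ bridges, so
we can place it through the origin in such a way that $\norm x$ has
exactly $r$ other local minima along it. On a thin tube of constant
radius, $\norm x^2$ has at most $r$ nonzero local minimizers, and hence
no $r+1$ disjoint pockets. Propositions~\ref{prop:sinks},
\ref{prop:shallow} and~\ref{prop:dyn} then give a CLF for which
$u_\epsilon$ has exactly $r$ stable undesired equilibria for small
$\epsilon$. We do not claim that the bound $t(\Oc)$ is attained for
every safe set with $t(\Oc)>0$.

\section{Conclusions}

For fully actuated systems on connected safe sets with smooth compact
boundary, we have shown that the tunnel number of the unsafe set
decides whether some CLF makes the penalty controller deadlock-free for
small penalty parameters. When it is zero, the CLF can be obtained by
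reshaping level sets near the obstacles. When it is positive, it bounds
the number of traps from below, and for bounded safe sets one auxiliary
state removes them. Our constructions give no bounds on the derivatives
of the CLF or on the admissible penalty parameter. Such bounds, the
exact least number of traps when the tunnel number is positive, and a
matching sufficient condition for underactuated systems remain open.

\end{document}
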